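# The cost of thinning in a fuzzy set estimator of the density function with coupled marks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close the fuzzy set density estimator can come to the kernel estimator when its thinning marks are coupled, each mark remaining uniform and independent of the $n$ i.i.d. observations. The density is positive and $C^2$ near a compact interval, and the thinning function is symmetric, unimodal and compactly supported. One coupling makes the error in the count $O((1+nb)^{1/6}\log^3 n)$ at all bandwidths $b=O(n^{-1/5})$ simultaneously. For piecewise polynomial thinning functions other than step functions, the least uniform error over $b\in[h/\Lambda,h]$ is $\min\{\Lambda^{1/2},(nh)^{1/6}\}$ up to powers of $\log n$, provided that $\log^9 n/n\le h=O(n^{-1/5})$ and $\Lambda\ge\log^3 n$.

*Key words and phrases.* Coupling, density estimation, discrepancy, fuzzy set, thinned point process.

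## 1 Introduction

Falk and Liese (1998) proposed to estimate a density at a point by thinning the sample with the membership function of a fuzzy neighborhood and counting the survivors. Fajardo, Ríos and Rodríguez (2012) made this an estimator of the whole function. They attach one uniform mark $V_i$ to each observation $X_i$, and keep $X_i$ at location $a$ and bandwidth $b$ when $V_i\le\varphi((X_i-a)/b)$. They proved consistency and asymptotic normality, and Fajardo (2014) studied the integrated squared error. In these works the thinning is independent. Unless $\varphi$ is an indicator, the count then differs from the kernel sum by an amount of order $(nb)^{1/2}$, which is as large as the sampling noise.

The fuzzy set interpretation needs only that each mark, taken alone, be uniform and independent of the sample. We ask how much of the thinning noise is unavoidable under this requirement. To our knowledge the question has not been considered. Under the conditions of Section 3 (a smooth positive density, a piecewise polynomial $\varphi$, and bandwidths $O(n^{-1/5})$), the answer depends on the range $[h/\Lambda,h]$ of bandwidths that the same marks must serve. Up to logarithmic factors, it is
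$$\min\{\Lambda^{1/2},(nh)^{1/6}\}.$$
The error is therefore polylogarithmic when $\Lambda$ is bounded, and it stops growing at $\Lambda=(nh)^{1/3}$. We do not determine the exact power of the logarithm.

The closest earlier results belong to quasi-Monte Carlo and discrepancy theory, and they lead to the exponent $1/4$. Sorting the sample and giving it the scrambled marks of Owen (1995) yields an error $(nb)^{1/4}$, up to logarithms. The same exponent underlies the variance bounds of L'Ecuyer, Lécot and Tuffin (2008) for sorted Markov chains and of He and Wang (2015) for planar indicators; see also Zhu and Dick (2014) on acceptance–rejection. In suitable coordinates our error is the discrepancy of a wedge. For $N$ points, the worst-case discrepancy has order $N^{1/4}$ for half-planes (Alexander, 1990; Matoušek, 1995) and for triangles (Smirnov, 2026). For rectangles it remains polynomial when the directions are restricted to an interval (Bilyk and Mastrianni, 2023). In our problem too, $1/4$ cannot be improved for arbitrary samples (Remark 4).

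We get below $1/4$ by using the regularity of a random sample. Its fluctuations at length $s$ can be absorbed by a fraction of about $(ns)^{-1/2}$ of the observations. We split the sample into one class per dyadic length, and each class needs only a few distinct marks. The lower bound combines filtered back-projection from tomography (see Natterer, 1986) with the Fejér kernel argument of Cassels and Montgomery (see Montgomery, 1994).

Section 2 introduces coupled marks. Section 3 gives the conditions and three theorems, which are proved in the Appendix.

## 2 Fuzzy set estimator with coupled marks

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let $\varphi:\mathbb R\to[0,1]$ satisfy $0<\int\varphi<\infty$.

**Definition 1.** Random variables $V_1,\dots,V_n\in(0,1]$ are *admissible marks* if each $V_i$ is uniformly distributed and independent of $(X_1,\dots,X_n)$. The fuzzy set estimator and the kernel estimator are
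$$\hat\vartheta_n(a,b)=\frac{1}{nb\int\varphi}\sum_{i=1}^n\mathbb 1\Big\{V_i\le\varphi\Big(\frac{X_i-a}{b}\Big)\Big\},\qquad \hat f_n(a,b)=\frac{1}{nb\int\varphi}\sum_{i=1}^n\varphi\Big(\frac{X_i-a}{b}\Big).$$
The *thinning error* $\Delta_n(a,b)=nb\,(\int\varphi)\,[\hat\vartheta_n(a,b)-\hat f_n(a,b)]$ is the difference of the two sums.

**Remark 1.** The joint law of admissible marks may depend on the sample. Given the whole sample, $X_i$ is still retained with probability exactly $\varphi((X_i-a)/b)$. Marks that are independent given the sample produce the estimator of Fajardo, Ríos and Rodríguez (2012).

**Remark 2.** Admissible marks satisfy $\mathbb E[\hat\vartheta_n\mid X_1,\dots,X_n]=\hat f_n$. Hence, at each $(a,b)$,
$$\mathbb E(\hat\vartheta_n-f)^2=\mathbb E(\hat f_n-f)^2+\frac{\mathbb E\Delta_n^2}{(nb\int\varphi)^2}.\tag{2.1}$$
Thus $\Delta_n$ accounts for the whole cost of thinning.

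## 3 Main results

Fix a compact interval $I$ of positive length and a constant $A>0$. The first theorem uses two conditions.

(C1) The density $f$ is positive and twice continuously differentiable on an open interval containing $I$.

(C2) The function $\varphi$ is even, nonincreasing on $[0,\infty)$, and zero outside $[-B,B]$.

For a prescribed range of bandwidths $[h/\Lambda,h]$, where $h$ and $\Lambda$ may depend on $n$, we add two more.

(C3) The function $\varphi$ consists of finitely many polynomial pieces, not all constant.

(C4) We have $(\log n)^9/n\le h\le An^{-1/5}$ and $\Lambda\ge1$.

The triangular, Epanechnikov, biweight and tricube functions satisfy (C2) and (C3). Below, $c$ and $C$ are positive constants depending only on $f,\varphi,I,A$. The marks that we construct use no knowledge of $f$ beyond the interval in (C1).

**Theorem 1.** *Under (C1) and (C2), there are admissible marks such that, with probability $1-O(n^{-2})$,*
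$$|\Delta_n(a,b)|\le C(1+nb)^{1/6}(\log n)^3\qquad\text{for all }a\in I,\ 0<b\le An^{-1/5}.$$

**Remark 3.** With these marks, $|\hat\vartheta_n-\hat f_n|\le C(nb)^{-5/6}(\log n)^3$ on $I$ for every $b\in[1/n,An^{-1/5}]$, including a bandwidth selected from the data. Let $x_0\in I$, and let $b_n$ be deterministic with $nb_n^5\to0$ and $nb_n/(\log n)^9\to\infty$. The central limit theorem for $\hat f_n$ (Parzen, 1962) gives
$$\Big(nb_n\int\varphi\Big)^{1/2}\big(\hat\vartheta_n(x_0,b_n)-f(x_0)\big)\xrightarrow{\mathcal L}N\Big(0,\ f(x_0)\frac{\int\varphi^2}{\int\varphi}\Big).$$
Independent marks give the variance $f(x_0)$. The new factor is $2/3$ for the triangular function and $4/5$ for $(1-u^2)_+$. The efficiency theorem of Falk and Liese (1998) is not contradicted, since it concerns independent thinning.

**Theorem 2.** *Under (C1)–(C4), there are admissible marks such that, with probability $1-O(n^{-2})$,*
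$$\sup_{a\in I}\ \sup_{h/\Lambda\le b\le h}|\Delta_n(a,b)|\le C\min\{\Lambda^{1/2},(nh)^{1/6}\}(\log n)^3.$$

**Theorem 3.** *Assume (C1)–(C4) and $\Lambda\ge(\log n)^3$. With probability tending to one, the sample is such that all marks $V_1,\dots,V_n\in(0,1]$, admissible or not, satisfy*
$$\Big(\frac1h\int_{h/\Lambda}^h\int_I\Delta_n(a,b)^2\,da\,db\Big)^{1/2}\ge c\min\{\Lambda^{1/2},(nh)^{1/6}\}(\log n)^{-2}.$$
*In particular, the supremum in Theorem 2 has a lower bound of the same order.*

## Appendix: Proofs

We write $L=\log n$, take $n$ large, and let $c,C$ change between occurrences. From now on hats denote Fourier transforms, $\hat g(\xi)=\int e^{-\mathrm i\xi\cdot x}g(x)\,dx$. Fix a real even Schwartz function $k$ with $\hat k=1$ on $[-1,1]$ and $\hat k=0$ outside $[-2,2]$.

Let $\lambda$ be Lebesgue measure on $(0,1]$. The *radius* of a mark $v$ is
$$r(v)=\sup\{u\ge0:\varphi(u)\ge v\}\in[0,B],\qquad\sup\emptyset=0.$$
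The function $r$ is nonincreasing. The inequality $v\le\varphi(u)$ holds if $|u|<r(v)$ and fails if $|u|>r(v)$.

The upper bounds share three lemmas. The first is a standard fact about moment sets (see Winkler, 1988).

**Lemma 1.** *Let $\rho$ be a finite measure on a standard Borel space, and let $g_1,\dots,g_q$ be bounded measurable functions. There is a random measure with mean $\rho$, carried by at most $q+1$ points, that has the same mass and the same integrals of $g_1,\dots,g_q$ as $\rho$.*

*Proof.* Normalize $\rho$, and let $\rho_0$ be its image under $g=(g_1,\dots,g_q)$, a measure on a compact cube. The probability measures on this cube with the barycenter of $\rho_0$ form a compact convex metrizable set. Its extreme points have at most $q+1$ support points, because $q+2$ disjoint sets of positive mass allow a two-sided perturbation. Choquet's theorem gives a random extreme point with mean $\rho_0$. Replace each of its atoms $y$ by a point drawn from $\rho(\cdot\mid g=y)$. □

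The second lemma concerns the van der Corput sequence with the scrambling of Owen (1995). Let $(e_w)$ be independent fair bits indexed by finite binary words. For $i=\sum_{j\ge1}i_j2^{j-1}$, let $U_i$ have $j$th binary digit $i_j+e_{i_1\dots i_{j-1}}$ modulo 2. Each $U_i$ is uniform.

**Lemma 2.** *Let $(g_i)_{i\ge0}$ be a unimodal sequence in $[0,1]$ with at most $M\le n$ nonzero terms and at most $T$ distinct nonzero values, where $M,T\ge1$. Then $Z=\sum_i(\mathbb 1\{U_i\le g_i\}-g_i)$ satisfies*
$$\mathbb P(|Z|>t)\le2\exp\Big(-\frac{ct^2}{L\min\{T,\sqrt M\}}\Big).$$

*Proof.* Let $\mathcal F_j$ be generated by the $e_w$ with $w$ of length less than $j$. The integer $\lfloor2^jU_i\rfloor$ is almost surely an $\mathcal F_j$-measurable bijective function of $i$ modulo $2^j$. Put $u_{ij}=2^jg_i-\lfloor2^jU_i\rfloor$, and call $i$ *active at level $j$* if $0<u_{ij}<1$. Let $\alpha_j$ count the residue classes modulo $2^j$ that contain an active index. Distinct classes occupy distinct dyadic intervals, so $\alpha_j\le\min\{T,2^j\}$.

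Choose $l$ with $2^l\le\sqrt M<2^{l+1}$. Split the support of $g$ into at most $2\sqrt M+1$ runs of at most $2^l$ consecutive indices. A run on which $g$ oscillates by $\delta$ contains at most $2+2^l\delta$ indices active at level $l$. The oscillations sum to at most 2, so there are at most $8\sqrt M$ such indices. An index active at a later level is active at level $l$. Thus $\alpha_j\le\min\{T,8\sqrt M\}$ for every $j$.

Revealing one more digit gives
$$\mathbb E[Z\mid\mathcal F_{j+1}]-\mathbb E[Z\mid\mathcal F_j]=\sum_{w\bmod2^j}\pm\sum_{i\equiv w}(-1)^{i_{j+1}}\big(\min\{u_{ij},1-u_{ij}\}\big)_+,$$
with conditionally independent fair signs. Each inner sum is an alternating sum of a sequence of total variation at most 2, so it is bounded by 2. At most $\alpha_j$ of these sums are nonzero.

For $j=\lceil\log_2n\rceil$, the $U_i$ with $g_i>0$ are independent given $\mathcal F_j$. Then $Z-\mathbb E[Z\mid\mathcal F_j]$ is a sum of $\alpha_j$ conditionally independent centered terms bounded by 1. Applying Hoeffding's lemma at each of these $O(L)$ stages gives $\mathbb Ee^{yZ}\le\exp(Cy^2L\min\{T,\sqrt M\})$ for real $y$, and the claim follows. □

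The third lemma splits the sample. Choose a compact interval $J$ inside the open interval of (C1), with $I$ in its interior. Put $s_0=L^2/n$, and let $\mathcal S$ be the set of numbers $2^js_0<n^{-1/5}$, $j\ge0$. It has $O(L)$ elements.

**Lemma 3.** *From the sample one can construct functions $p_*$ and $p_s=c_s+D_s'$, $s\in\mathcal S$, with $c_s\ge0$ constant, and a partition of the observations in $J$ into classes indexed by $\mathcal S\cup\{*\}$, such that the following hold with probability $1-O(n^{-2})$.*

(a) *For each $s\in\mathcal S\cup\{*\}$ and each interval $H\subset J$, class $s$ has $\int_Hp_s+O(L^2)$ points in $H$.*

(b) *On $J$, we have $c_s+|D_s'|\le C\sqrt{nL/s}$ and $|D_s|\le C\sqrt{nLs}$.*

(c) *The transform $\hat D_s$ is supported in $1/(2s)\le|\xi|\le2/s$, and $\|\hat D_s\|_1\le Cn$. Up to an additive constant, $p_*$ has a Fourier transform bounded by $Cn$ and supported in $|\xi|\le2n^{1/5}$.*

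*Proof.* Take a smooth $\psi$ with values in $[0,1]$, equal to 1 on $J$ and compactly supported in the interval of (C1). Put $\mu=\sum_i\psi(X_i)\delta_{X_i}$ and $s_1=2\max\mathcal S$. For a Schwartz function $g$, write $g_s=s^{-1}g(\cdot/s)$. Let $K$ be the Schwartz primitive of $k-k_2$; its transform vanishes near zero. Define
$$D_s=s\,\mu*K_s,\qquad c_s=\sup_J|D_s'|,\qquad p_*=\mu*k_{s_1}-\sum_{s\in\mathcal S}c_s.$$
Then (c) holds. Since $D_s'=\mu*(k_s-k_{2s})$, we have $p_*+\sum_{s\in\mathcal S}p_s=\mu*k_{s_0}$.

Let $g\in\{k,K\}$ and $s\in\mathcal S\cup\{s_1\}$. Since $\int ug(u)\,du=0$, the mean of $\mu*g_s$ is $n\psi f\int g+O(ns^2)$, and $ns^2\le C\sqrt{n/s}$. The summands are bounded by $C/s$ and have total variance at most $Cn/s$. The derivative of $\mu*g_s$ is $O(n^3)$. Bernstein's inequality on a grid of polynomial size therefore gives, with probability $1-O(n^{-2})$ and for all such $g$ and $s$,
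$$\sup_J\Big|\mu*g_s-nf\int g\Big|\le C\sqrt{nL/s}.$$
This proves (b). It also gives $\sum_sc_s\le Cn/\sqrt L$, so $p_*>0$ on $J$. By definition, $p_s\ge0$ on $J$.

With the same probability, every interval of length $s_0$ has $\mu$-measure at most $CL^2$. Hence, for intervals $H\subset J$,
$$\int_H\mu*k_{s_0}=\int k(u)\,\mu(H-s_0u)\,du=\mu(H)+O(L^2).$$
For each $s\in\mathcal S\cup\{*\}$, integrate $p_s$ from the left end of $J$, and place a token labeled $s$ wherever the integral first reaches a positive integer. In every initial segment of $J$, the numbers of tokens and of observations differ by $O(L^2)$. Give the $j$th observation from the left the label of the $j$th token, and put any surplus observations in class $*$. This proves (a). If $p_*$ is negative somewhere on $J$, put all observations of $J$ in class $*$. □

**Construction of the marks.** A *rule with $T$ nodes* is a random probability measure on $(0,1]$, with mean $\lambda$, carried by at most $T$ points. It is *balanced* if its integral of $r$ is always $\int r\,d\lambda$.

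For each class $s$ take a balanced rule $\pi_s$ with $T_s\le n^2$ nodes and distribution function $G_s$. The rules, the sequence $(U_i)$ and the sample are taken independent. The observation of rank $i=0,1,\dots$ in class $s$ receives the mark $G_s^{-1}(U_i)$. Observations outside $J$ receive independent uniform marks. Since $\mathbb EG_s(t)=t$, these marks are admissible.

Let $a\in I$ and $b\le An^{-1/5}$, so that $[a-Bb,a+Bb]\subset J$. Within class $s$, write $\varphi_i$ for the membership value of the observation of rank $i$. The contribution of the class to $\Delta_n$ is
$$R_s+\int\#\{i:v\le\varphi_i\}\,(\pi_s-\lambda)(dv),\qquad R_s=\sum_i\big[\mathbb 1\{U_i\le G_s(\varphi_i)\}-G_s(\varphi_i)\big].$$
By Lemma 3(a), the integral equals $Q_s+O(L^2)$, where
$$Q_s=\int\Big(\int_{a-br(v)}^{a+br(v)}p_s\Big)(\pi_s-\lambda)(dv).$$
Additive constants in $p_s$ contribute nothing, because the rule is balanced. For $s\in\mathcal S$, therefore,
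$$Q_s=\int[D_s(a+br)-D_s(a-br)]\,d(\pi_s-\lambda).\tag{A.1}$$

Condition on the sample and the rules. The sequence $(G_s(\varphi_i))_i$ is unimodal and has at most $T_s$ nonzero values. It is determined by the position of $(a,b)$ relative to the lines $X_j-a=\pm br(v)$, where $v$ is a node. Thus only $O(n^2T_s^2)$ sequences occur. Let $M_s$ be the number of points of class $s$ in $[a-Bb,a+Bb]$. Lemma 2 and a union bound give, with probability $1-O(n^{-2})$ and for all $s,a,b$,
$$|R_s|\le CL\min\{T_s,\sqrt{M_s}\}^{1/2}.\tag{A.2}$$

For $\pi_*$, apply Lemma 1 to $r,r^2,\dots,r^q$ with $q=\lceil L\rceil$. Then $|R_*|\le CL^{3/2}$. A frequency $\xi$ of $p_*$ enters $Q_*$ through $\int\xi^{-1}\sin(b\xi r)\,d(\pi_*-\lambda)$, and $|b\xi|\le2A$. Taylor's formula and Lemma 3(c) give $|Q_*|\le nC^q/q!=o(1)$. Altogether,
$$|\Delta_n(a,b)|\le CL^3+\sum_{s\in\mathcal S}(|R_s|+|Q_s|).\tag{A.3}$$
It remains to choose $\pi_s$ for $s\in\mathcal S$.

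**Proof of Theorem 1.** Put $\ell=ns$, $N=nb$ and $T=\lceil\sqrt\ell\,\rceil$. Divide $(0,1]$ into $T$ equal intervals. On each one independently, apply Lemma 1 to the restriction of $\lambda$ and the function $r$. The sum $\pi_s$ of the resulting measures is a balanced rule with $2T$ nodes.

Let $\delta_j$ be the oscillation of $r$ on the $j$th interval, so that $\sum_j\delta_j\le B$. By Lemma 3(b),
$$|D_s(x)-D_s(y)|^2\le CnL\min\{s,|x-y|\},\qquad x,y\in J.$$
Given the sample, (A.1) is thus a sum of independent centered terms whose squared bounds add up to at most
$$\frac{CnL}{T^2}\sum_{j=1}^T\min\{s,b\delta_j\}\le CL\min\{\ell^{1/2},N/\ell\}\le CLN^{1/3}.$$
The function $Q_s$ is $Cn$-Lipschitz in $(a,b)$. Hoeffding's inequality on a grid of mesh $1/n$ gives $|Q_s|\le CL(1+N)^{1/6}$ for all $s,a,b$, with probability $1-O(n^{-2})$.

Lemma 3 also gives $M_s\le CN\sqrt{L/\ell}+CL^2$. Using $\min\{x,y\}\le x^{1/3}y^{2/3}$, we obtain
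$$\min\{2T,\sqrt{M_s}\}\le C\min\{\ell^{1/2},N^{1/2}(L/\ell)^{1/4}\}+CL\le CL(1+N)^{1/3}.$$
By (A.2), $|R_s|\le CL^{3/2}(1+N)^{1/6}$. Summing in (A.3) proves the theorem. □

For Theorem 2 we need a rule that is almost exact on a band of frequencies. Its size must depend on the ratio of the endpoints of the band, however high the band lies.

**Lemma 4.** *Assume (C2) and (C3). For all $\eta_1>0$ and $\Lambda\ge1$, there is a balanced rule $\pi$ with at most $C\Lambda L$ nodes such that*
$$\mathbb E\sup_{\eta_1\le\eta\le4\Lambda\eta_1}\Big|\int\sin(\eta r)\,d(\pi-\lambda)\Big|\le Cn^{-4}.$$

*Proof.* Put $d=\lceil6L\rceil$ and $w=2(B+2)/\eta_1$. Let $\gamma_j$, $j\in\mathbb Z$, be the convolution of $\mathbb 1_{[jw,(j+1)w)}$ with $d$ copies of the uniform density on $[0,w]$. These functions are nonnegative, sum to one, and have supports of length $(d+1)w$. They satisfy $\|\gamma_j^{(l)}\|_1\le w(2/w)^l$ for $l\le d$. Put $\lambda_j(dv)=\gamma_j(r(v))\,dv$, and discard the indices with $\lambda_j=0$.

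Call $j$ *regular* if the support of $\gamma_j$ lies in the interior of one polynomial piece of $\varphi$ in $(0,B)$. There are at most $B/w$ regular indices. On such a piece, the law of $r$ has the polynomial density $-\varphi'$. For regular $j$ we have $w\le B$, so $d$ integrations by parts and Leibniz's formula give, for $\eta\ge\eta_1$,
$$\Big|\int e^{\mathrm i\eta r}d\lambda_j\Big|\le\eta^{-d}\|(\gamma_j\varphi')^{(d)}\|_1\le Cw\Big(\frac{1+2/w}{\eta}\Big)^d\le Cw2^{-d}.$$

Apply Lemma 1 to the finite set of regular indices, weighted by the masses of the $\lambda_j$, and to the function giving the mean of $r$ under the normalized $\lambda_j$. We obtain random $\theta_j\ge0$ with $\mathbb E\theta_j=1$, at most two of them nonzero, such that
$$\pi'=\sum_{j\text{ regular}}\theta_j\lambda_j+\sum_{j\text{ not regular}}\lambda_j$$
has mass one and the same integral of $r$ as $\lambda$. The measure $\pi'$ has finitely many possible values and mean $\lambda$, and
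$$\mathbb E\sup_{\eta\ge\eta_1}\Big|\int\sin(\eta r)\,d(\pi'-\lambda)\Big|\le C2^{-d}\le Cn^{-4}.$$

If $j$ is not regular, the support of $\gamma_j$ contains $0$, $B$ or a breakpoint of $\varphi$. Under $\pi'$, therefore, $r$ lies in a union of $O(1)$ disjoint intervals $H$ of length $O(dw)$. For $\eta\le4\Lambda\eta_1$ we have $\eta|H|\le C\Lambda L$. Take $q=\lceil C_1\Lambda L\rceil$ with $C_1$ large. On each $H$, the function $\sin(\eta\,\cdot)$ is then within $(C\Lambda L)^q/q!\le n^{-4}$ of a polynomial of degree less than $q$. To obtain $\pi$, apply Lemma 1 to each value of $\pi'$ and the functions $r^l\mathbb 1_H(r)$, $0\le l<q$. □

**Proof of Theorem 2.** If $\Lambda>(nh)^{1/3}$, use Theorem 1. Otherwise, take $\pi_s$ from Lemma 4 with $\eta_1=h/(2\Lambda s)$. For $b\in[h/\Lambda,h]$ and $\xi$ in the support of $\hat D_s$, we have $b|\xi|\in[\eta_1,4\Lambda\eta_1]$. Fourier inversion in (A.1) bounds $|Q_s|$ by $Cn$ times the supremum in Lemma 4. By Markov's inequality, $|Q_s|\le C$ for all $s,a,b$, with probability $1-O(n^{-2})$. By (A.2), $|R_s|\le CL^{3/2}\Lambda^{1/2}$. The conclusion follows from (A.3). □

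**Proof of Theorem 3.** We plot the observations against their radii. An empty region of this plane cannot reproduce the random fluctuations of the sample, while an occupied region reveals its discreteness. We show that $\Delta_n$ detects both defects.

Decreasing $\Lambda$ decreases the integral, so assume $L^3\le\Lambda\le(nh)^{1/3}$. Let $\mathcal E$ be the square of the left side in the theorem. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$, uniformly in the sample, the marks and the other variables.

*Step 1: Rescaling.* Put
$$\varepsilon=\frac1{32B\|k\|_\infty},\qquad Y=\frac{\varepsilon\Lambda}{L}\ge\varepsilon L^2,\qquad s=\frac h{2Y},\qquad z_i=(x_i,t_i)=\big(X_i/s,\ Yr(V_i)\big).$$
Let $\nu$ be the law of $Yr$ under $\lambda$. Let $\sigma$ be the planar measure $\sum_i\delta_{x_i}\otimes(\delta_{t_i}-\nu)$ minus its reflection in the horizontal axis. Its total variation is at most $4n$.

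For $\beta>0$, put $F_\beta(x)=\Delta_n(sx,\beta h/2)$ and $F_{-\beta}=-F_\beta$. The indicator of $|x-x_i|\le\beta t$ has transform $2e^{-\mathrm i\xi x_i}\sin(\beta\xi t)/\xi$, so
$$\hat\sigma(\xi,\beta\xi)=-\mathrm i\xi\hat F_\beta(\xi).\tag{A.4}$$
With $F_\beta^I=F_\beta\mathbb 1_{I/s}$, we have
$$\int_{2/\Lambda\le|\beta|\le2}\|F_\beta^I\|_2^2\,d\beta=4\mathcal E/s.\tag{A.5}$$

*Step 2: Back-projection.* Let $I_0$ be the middle half of $I$, and let $\Omega=(I_0/s)\times[-2BY,2BY]$. Consider a multiplier $m(\xi,\eta)$ supported in
$$\{1\le\xi\le2n^2,\ \ 2/\Lambda\le|\eta|/\xi\le2\},$$
such that the $j$th derivative of $\xi\mapsto m(\xi,\beta\xi)$ is bounded by a constant $C_j$, for all $j\ge0$ and all $\beta$. Let $\sigma_m$ have transform $m\hat\sigma$. We claim that, up to a negligible term,
$$\int_\Omega|\sigma_m|^2\le C\iint\xi^3|m(\xi,\beta\xi)|^2\,|\widehat{F_\beta^I}(\xi)|^2\,d\xi\,d\beta.\tag{A.6}$$

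Indeed, (A.4) and the substitution $\eta=\beta\xi$ give
$$\sigma_m(x,t)=\int_{|\beta|\le2}(\kappa_\beta*F_\beta)(x+\beta t)\,d\beta,\qquad\hat\kappa_\beta(\xi)=-\frac{\mathrm i\xi^2}{2\pi}m(\xi,\beta\xi).$$
Here $|\kappa_\beta(u)|=O(n^6|u|^{-j})$ for every $j$, and $|F_\beta|\le n$. For $(x,t)\in\Omega$, the point $x+\beta t$ is at distance at least $(|I|/4-2Bh)/s\ge cn^{1/5}$ from the complement of $I/s$. Replacing $F_\beta$ by $F_\beta^I$ therefore changes $\sigma_m$ negligibly on $\Omega$. Plancherel's theorem for the modified function gives (A.6).

*Step 3: Two upper bounds.* For $z,\zeta\in\mathbb R^2$, put
$$g_\zeta(z)=e^{-|z|^2/2+\mathrm i\zeta\cdot z},\qquad W(z,\zeta)=(g_\zeta*\sigma)(z).$$
Note that $\hat g_\zeta=2\pi e^{-|\cdot-\zeta|^2/2}$. Fix a smooth $\chi$ supported in $[1/2,2]$ and equal to 1 near 1. Let
$$\Sigma=\{\zeta=(\xi_0,\eta_0):L\le\xi_0\le n^2,\ \xi_0/2\le\eta_0\le\xi_0\}.$$
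For $\zeta\in\Sigma$, use $m=\hat g_\zeta\,\chi(\xi/\xi_0)\,\mathbb 1\{1/4\le\eta/\xi\le2\}$. The cutoffs equal 1 on a disc of radius $cL$ about $\zeta$, so $\sigma_m-W(\cdot,\zeta)$ is negligible. For fixed $(\xi,\eta)$ with $\xi>0$, we have $\int_\Sigma|m|^2\xi_0^{-3}d\zeta\le C\xi^{-3}$. By (A.5) and (A.6),
$$\int_\Omega\int_\Sigma|W(z,\zeta)|^2\,\xi_0^{-3}\,d\zeta\,dz\le C\mathcal E/s+o(1).\tag{A.7}$$

Next, put $W_0=W(\cdot,(L,0))$ and $\eta_*=4L/\Lambda=4\varepsilon/Y$, and use
$$m=\hat g_{(L,0)}\,\big(1-\hat k(\eta/\eta_*)\big)\,\chi(\xi/L)\,\mathbb 1\{|\eta|\le2\xi\}.$$
On its support, $|\eta|/\xi\ge\eta_*/(2L)=2/\Lambda$. The derivative bounds hold because $\hat k(\beta\xi/\eta_*)$ varies only where $|\beta|/\eta_*\le2/\xi$. Up to a negligible term, $\sigma_m$ is $W_0$ minus its convolution in $t$ with $\eta_*k(\eta_*t)$.

Since $\sigma$ is supported in $|t|\le BY$, the integral of $|W_0(x,\cdot)|$ over $|t|>2BY$ is negligible. On $L^2[-2BY,2BY]$, the convolution has norm at most $4BY\eta_*\|k\|_\infty=1/2$. Thus $\|W_0\|_{L^2(\Omega)}\le2\|\sigma_m\|_{L^2(\Omega)}+o(1)$, and (A.6) gives
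$$\int_\Omega|W_0|^2\le CL^3\mathcal E/s+o(1).\tag{A.8}$$

*Step 4: The local form of $W$.* By (C2) and (C3), there is a compact interval $H$ of positive length, interior to a polynomial piece in $(0,B)$, on which $\varphi'<0$. Let $I_1$ be the middle half of $I_0$, and put $\Omega_0=(I_1/s)\times YH$. Its area has order $Y/s$.

A point $z=(x,t)$ within $O(L)$ of $\Omega_0$ lies in $\Omega$, at distance at least $cY$ from the reflected part of $\sigma$. Up to a negligible term, therefore,
$$W(z,\zeta)=P(z,\zeta)-S(x,\xi_0)\Theta(t,\eta_0),$$
where $P(z,\zeta)=\sum_ig_\zeta(z-z_i)$ and
$$S(x,\xi_0)=\sum_ie^{-(x-x_i)^2/2+\mathrm i\xi_0(x-x_i)},\qquad\Theta(t,\eta_0)=\int e^{-(t-u)^2/2+\mathrm i\eta_0(t-u)}\nu(du).$$
For $|u-t|\le cY$, the measure $\nu$ has the polynomial density $-\varphi'(u/Y)/Y\ge c/Y$. Hence $\Theta(t,0)\ge c/Y$. Extending this polynomial to the whole line changes $\Theta$ negligibly and produces a polynomial in $\eta_0$, with bounded coefficients, times $e^{-\eta_0^2/2}$. Hence $\Theta(t,\eta_0)$ is negligible for $\eta_0\ge L/2$.

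For $x\in I_1/s$, the real part of $S(x,L)$ is a sum of $n$ i.i.d. terms bounded by 1. By (C1), each has mean $O(s)$ and second moment at least $cs$. Since $ns\ge L$, the Berry–Esseen theorem gives $\mathbb P(|S(x,L)|^2<ns/L)\le CL^{-1/2}$. By Markov's inequality, with probability $1-O(L^{-1/2})$,
$$|S(x,L)|^2\ge ns/L\quad\text{on at least half of }I_1/s.\tag{A.9}$$
This event does not involve the marks, and we work on it from now on.

*Step 5: Empty and occupied regions.* Suppose first that at least three quarters of $\Omega_0$ lies at distance more than $L$ from every $z_i$. On that set $P$ is negligible. By (A.9), $|W_0|^2\ge c\,ns/(LY^2)$ on a quarter of $\Omega_0$. Now (A.8) and $nh\ge\Lambda^3$ give
$$\mathcal E\ge\frac{c\,ns}{YL^4}\ge\frac{c\,nh}{\Lambda^2L^2}\ge\frac{c\Lambda}{L^2}.$$

Otherwise, a quarter of $\Omega_0$ lies within distance $L$ of the points $z_i$. For a unit lattice square $\omega$, let $n_\omega$ be the number of points $z_i$ in it, and measure distances between squares by their centers. Call $\omega$ a *peak* if $n_\omega\ge1$ and $n_{\omega'}\le2^{|\omega-\omega'|}n_\omega$ for all $\omega'$. If $\omega_0$ is occupied, a maximizer of $2^{-|\omega-\omega_0|}n_\omega$ is a peak within distance $\log_2n$ of $\omega_0$. So there are at least $cY/(sL^2)$ peaks within $O(L)$ of $\Omega_0$.

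Let $z$ lie in such a peak $\omega$, and put $w_i=e^{-|z-z_i|^2/2}$. Then $\sum w_i\le Cn_\omega$ and $\sum w_i^2\ge cn_\omega$. For $\theta\in[1/2,1]$, the function $P_\theta(\xi)=P(z,(\xi,\theta\xi))$ has the form $\sum_iw_ie^{\mathrm i\xi u_i}$ with real $u_i$. Since the Fejér kernel is nonnegative, for every $\Xi>0$ we have
$$2\int_0^\Xi|P_\theta|^2\ge\int_{-\Xi}^\Xi\Big(1-\frac{|\xi|}\Xi\Big)|P_\theta(\xi)|^2d\xi\ge\Xi\sum_iw_i^2\ge c\,\Xi\,n_\omega.$$
On the other hand, $\int_0^L|P_\theta|^2\le CLn_\omega^2$. Take $\Xi=C_2Ln_\omega\le n^2$ with $C_2$ large. Then
$$\int_L^\Xi\xi^{-2}|P_\theta(\xi)|^2d\xi\ge\Xi^{-2}Ln_\omega^2\ge c/L.$$
Integration in $\theta$ gives $\int_\Sigma|P(z,\zeta)|^2\xi_0^{-3}d\zeta\ge c/L$. By Step 4, $W-P$ is negligible for $\zeta\in\Sigma$. Integrating over the peaks and using (A.7), we obtain
$$\mathcal E\ge cY/L^3\ge c\Lambda/L^4.$$
In both cases $\mathcal E^{1/2}\ge c\Lambda^{1/2}L^{-2}$, as required. □

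**Remark 4.** Randomness entered this proof only through (A.9). Keep (C2)–(C4), take $\Lambda=(nh)^{1/2}$, and define $Y$ and $s$ as in Step 1. Let the sample consist of the $(i-\frac12)/n$ quantiles of a density proportional to $1+\cos(Lx/s)$ on $J$. Replacing the sum $S(x,L)$ by its integral costs $O(L)$, so $|S(x,L)|\ge c\,ns$ on $I_1/s$. The first case of Step 5 now gives $\mathcal E\ge c(ns)^2/(YL^3)\ge c\Lambda$, and the second case is unchanged. For this sample, every choice of marks has uniform error at least $c(nh)^{1/4}L^{-2}$. Thus the exponent $1/6$ does not extend to arbitrary samples.
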